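# Horizon-Free Direction Discretization for a One-Bit Gaussian Receiver with Causal Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the worst-case increase in Bayes message error when a causal one-bit receiver is restricted to a finite grid of combining directions. The receiver has $d\ge2$ real inputs, white Gaussian noise, and responses of bounded norm. It takes $n$ readings and pays nothing for switching. For $d=2$ and responses that are constant over the block, Meng recently bounded the loss by $O(n\delta^2)$, where $\delta$ is the covering angle of the grid. We remove the factor $n$: for constant responses, the worst-case loss is $\Theta(\delta^2)$ for every horizon and every grid, however many hidden states there are. For arbitrary codes with at most $N\ge2$ hidden states and at most $q\ge2$ possible responses per slot, it is $\Theta(\min\{1,\delta^2\sqrt{\min(n,\ln N)}\})$. The constants depend only on $d$, the response bound and, in the second result, $q$. Without a bound on $q$, the second formula holds within a factor $O(\ln^2(4/\delta))$. The first result rests on a bound for adaptive experiments. If binary observation probabilities stay away from 0 and 1 and depend smoothly on the means of finitely many reference actions, then the $n$th adaptively chosen observation is worth $O(1/n)$. An example shows that the linear factor is necessary when only the curvature of the kernel is controlled.

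## 1. Introduction

Choosing each measurement from the results of earlier ones is a classical problem of statistical decision theory. Chernoff's sequential design [2] and the finite-horizon recursion of Smallwood and Sondik [3] treat finitely many actions. A receiver with adjustable combining weights has a continuum of actions, so it is optimized and implemented on a grid. The grid perturbs every reading, and the policy carries each perturbation into its later choices. This paper determines how much these perturbations can accumulate for a one-bit Gaussian receiver.

Existing estimates add the errors of successive steps. For Lipschitz Markov kernels, Saldi, Linder, and Yüksel [4] obtain a total variation bound that is linear in time and of first order in the grid radius. Asymptotic optimality of finite action sets is also known for discounted partially observed models [5]. The closest result is that of Meng [1, Sections 6.4–6.6], who studies a two-input receiver with sign readouts and a block-constant response. For $n$ readings and angular spacing $h$, that paper proves
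$$
e_{\rm grid}-e_{\rm cont}\le \frac{nh^2}{8}\sum_z\Pr\{Z=z\}\,L_z, \tag{1}
$$
where $L_z$ bounds the second angular derivative of the observation probability in hidden state $z$. To guarantee loss $\epsilon$ by (1), one needs on the order of $\sqrt{n/\epsilon}$ directions.

Our main result is that the horizon can be deleted from (1), at the price of a larger constant, and that the remaining order is optimal. For bounded block-constant responses and free switching, the worst-case loss has order $\delta^2$, where $\delta$ is the covering angle. This holds in every fixed dimension, for every grid, and at every horizon. With two inputs, $\Theta(\epsilon^{-1/2})$ directions are therefore necessary and sufficient for a worst-case guarantee of $\epsilon$.

The proof converts kernel error into extra readings. We simulate a reading in an arbitrary direction exactly, using $1+O(\delta^2)$ grid readings on average. We then show that each extra reading improves an optimal causal policy by $O(1/n)$. The $O(n\delta^2)$ extra readings are thus worth $O(\delta^2)$. The exact simulation is a Bernoulli factory [6–8] whose cost is drawn before any data are seen. For independent, identically distributed samples, the value of additional observations was studied by Le Cam [9]. The rate $1/n$ is due to Helgeland [10] and Mammen [11], and Axelrod et al. [12] develop the subject as sample amplification. We borrow from this literature the idea of hiding a synthetic observation at a random position. We are not aware of an earlier $1/n$ bound of this kind for adaptively chosen actions.

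When a code changes the response from slot to slot, the loss can grow, but it is limited by the uncertainty in the hidden variable. With $N$ hidden states and a bounded number of possible responses per slot, its exact worst-case order is $\min\{1,\delta^2\sqrt{\min(n,\ln N)}\}$. For unrestricted response alphabets, our bounds differ by at most a factor of order $\ln^2(4/\delta)$. These results concern the observation-design part of [1] and leave its capacity theorem unchanged.

## 2. One-Bit Observations and Direction Grids

### 2.1. Responses and Causal Policies

Fix $d\ge2$ and $R>0$, and let $\mathbb S$ be the unit sphere of $\mathbb R^d$. A finite-valued hidden variable $Z$ has a known prior and determines the desired message $M=M(Z)$. It may also contain interfering messages and the propagation state. In slot $t$, the response is a known function $r_t(Z)\in\mathbb R^d$ with $\|r_t(Z)\|\le R$. The receiver chooses $w_t\in\mathbb S$ from its past record and observes
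$$
Y_t=\operatorname{sign}\bigl(w_t^{\mathsf T}(r_t(Z)+\nu_t)\bigr),\qquad \nu_t\sim\mathcal N(0,I_d). \tag{2}
$$
The noise is independent across slots and independent of $Z$. Write $\Phi$ and $\phi$ for the standard normal distribution function and density. A reading in direction $w$ under response $r$ has mean
$$
\mu_w(r)=g(w^{\mathsf T}r),\qquad g(u)=2\Phi(u)-1 .
$$
A *model* consists of the prior, the message map, and the responses. It is *static* if $r_t=r$ for all $t$. The example in [1, Section 6.4] is static with $d=2$ and eight hidden states.

Let $V_n(\mathcal A)$ be the supremum of the probability of decoding $M$ correctly, over causal policies with $n$ readings and actions in $\mathcal A$. Randomization does not increase this value, since fixing the seed gives a deterministic policy.

A *grid* is a nonempty finite set $\mathcal W\subset\mathbb S$ closed under negation. Closure costs nothing, because reversing a direction reverses the output. The covering angle and the discretization loss are
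$$
\delta=\max_{w\in\mathbb S}\min_{v\in\mathcal W}\angle(w,v)\in(0,\pi/2],\qquad
\Gamma=V_n(\mathbb S)-V_n(\mathcal W).
$$
The uniform planar grid of spacing $h$ has $\delta=h/2$. Logarithms and entropies are natural unless a base is shown. The letters $c,C$ denote positive constants that depend only on the parameters named in the statement being proved.

### 2.2. Virtual Records

As in [1], we compare policies by simulation. A simulator feeds virtual outputs to a deterministic policy $\pi$ and finally applies the decoder of $\pi$. Suppose that it uses at most $n+S$ readings from $\mathcal A$, where $S\ge0$ is fixed by a seed independent of $Z$ and the noise. Suppose also that the joint law of $Z$ and the virtual record is within total variation $\epsilon$ of the law under $\pi$. Conditioning on the seed gives
$$
\Pr\nolimits_\pi\{\widehat M=M\}\le \mathbb E\,V_{n+S}(\mathcal A)+\epsilon . \tag{3}
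$$
We allow $S>0$ only in static models, where $V_k$ is defined and nondecreasing for all $k$. It is essential in (3) that $S$ does not depend on the observations.

### 2.3. Interpolation and Reference Directions

**Lemma 1 (Second-order interpolation).** For each $w\in\mathbb S$ there is a probability vector $\lambda$ on $\mathcal W$ such that
$$
\Bigl|F(w)-\sum_v\lambda_vF(v)\Bigr|\le L\delta^2
$$
for every $C^2$ function $F$ on the unit ball whose gradient and Hessian have norm at most $L$.

*Proof.* The support function of the convex hull of $\mathcal W$ is at least $\cos\delta$ on $\mathbb S$. Hence $(\cos\delta)w=\sum_v\lambda_vv$ for some $\lambda$. It follows that
$$
\Bigl\|\sum_v\lambda_v(v-w)\Bigr\|=1-\cos\delta\le\frac{\delta^2}2,\qquad
\sum_v\lambda_v\|v-w\|^2=2(1-\cos\delta)\le\delta^2 .
$$
Taylor's formula at $w$ completes the proof. ∎

If $\delta\le1/(2\sqrt d)$, choose $b_i\in\mathcal W$ within angle $\delta$ of the $i$th coordinate vector. The matrix $A$ with rows $b_i^{\mathsf T}$ satisfies $\|A-I\|\le\sqrt d\,\delta\le1/2$, so
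$$
\|A^{-1}\|\le2. \tag{4}
$$
We call $b_1,\dots,b_d$ the reference directions.

## 3. Marginal Value of a Causal Observation

This section treats general static binary experiments. An action $a\in\mathcal A$ returns $+1$ with probability $p_a(z)$ and $-1$ otherwise, independently of the past given $Z=z$. For a function $f$ on $[-1,1]^d$, let $\|f\|_k$ be the largest supremum norm of its partial derivatives of orders $0,\dots,k$.

Let $0<\kappa<1/2$ and $B\ge1$. The family is *$(d,\kappa,B)$-regular* if there are reference actions $b_1,\dots,b_d\in\mathcal A$ and functions $P_a\in C^4([-1,1]^d)$ such that
$$
p_a(z)=P_a(\xi(z)),\qquad \xi_i(z)=2p_{b_i}(z)-1,\qquad
\kappa\le P_a\le1-\kappa,\qquad \|P_a\|_4\le B .
$$

**Theorem 1 (Additional observations and action restriction).** Consider a $(d,\kappa,B)$-regular family, and let $\mathcal A_0\subseteq\mathcal A$ contain the reference actions. There is $C=C(d,\kappa,B)$ such that the following hold for every prior, message map, and $n\ge0$.

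(a) $V_{n+1}(\mathcal A_0)-V_n(\mathcal A_0)\le C/(n+1)$.

(b) Let $\varepsilon>0$. If every $P_a$ is within $\varepsilon$ in $\|\cdot\|_3$ of a convex combination of $\{P_b:b\in\mathcal A_0\}$, then $V_n(\mathcal A)-V_n(\mathcal A_0)\le C\varepsilon$.

### 3.1. Exact Simulation at a Predetermined Cost

The next lemma is a multivariate Bernoulli factory. It combines the hypergeometric comparison of Nacu and Peres [7], a Lorentz-type bias correction as in Holtz, Nazarov, and Peres [8], and the randomized telescoping of Rhee and Glynn [13].

**Lemma 2 (Predetermined-cost factory).** For all $d,\kappa,B$ there is a positive integer-valued random variable $T$ of finite mean with the following property. Let $f\in C^3([-1,1]^d)$ satisfy $\kappa\le f\le1-\kappa$ and $\|f\|_3\le B$. There is a procedure that draws $T$, then takes $T$ reference readings, and returns $+1$ with probability exactly $f(\xi(z))$ in every state $z$. The law of $T$ depends on neither $f$ nor $z$.

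*Proof.* A round consists of one reading of each reference action. Let $X_m\in[-1,1]^d$ be the average of the first $m$ rounds, and put
$$
\mathcal Lf(x)=\sum_i(1-x_i^2)\,\partial_i^2f(x),\qquad f_m=f-\frac{\mathcal Lf}{2m},
$$
$$
\Delta_m(x)=f_{2m}(x)-\mathbb E[f_m(X_m)\mid X_{2m}=x].
$$
Given $X_{2m}=x$, the first $m$ outputs of each action form a sample without replacement from its $2m$ outputs. The conditional law of $D=X_m-x$ therefore does not depend on $z$, and $\Delta_m$ is a known function. The coordinates of $D$ are independent and centered, with variances $(1-x_i^2)/(2m-1)$.

Hoeffding's inequality for sampling without replacement [14] gives $\Pr\{|D_i|\ge u\}\le2e^{-mu^2/2}$. Hence $\mathbb E\|D\|\le Cm^{-1/2}$ and $\mathbb E\|D\|^3\le Cm^{-3/2}$. Taylor's formula and the Lipschitz continuity of $\mathcal Lf$ yield
$$
\mathbb Ef(x+D)=f(x)+\frac{\mathcal Lf(x)}{4m-2}+O(m^{-3/2}),\qquad
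\mathbb E\mathcal Lf(x+D)=\mathcal Lf(x)+O(m^{-1/2}).
$$
Consequently,
$$
\Delta_m(x)=\Bigl(\frac1{4m}-\frac1{4m-2}\Bigr)\mathcal Lf(x)+O(m^{-3/2}),
$$
so $|\Delta_m|\le C_1m^{-3/2}$ with $C_1=C_1(d,B)$.

Set $m_j=2^jm_0$ and $\omega_j=(1-2^{-3/2})2^{-3j/2}$ for $j\ge0$. Draw $j$ with probability $\omega_j$, take $2m_j$ rounds, and form
$$
F=f_{m_0}(X_{m_0})+\Delta_{m_j}(X_{2m_j})/\omega_j .
$$
For a sufficiently large $m_0=m_0(d,\kappa,B)$,
$$
|F-f(X_{m_0})|\le \frac{dB}{2m_0}+\frac{C_1m_0^{-3/2}}{1-2^{-3/2}}\le\kappa .
$$
Thus $F\in[0,1]$, and we return $+1$ with probability $F$. The expectation of $F$ telescopes to $\lim_j\mathbb Ef_{m_j}(X_{m_j})$. This limit is $f(\xi(z))$ by the law of large numbers and bounded convergence. Finally, $T=2dm_j$ has finite mean because $\sum_j2^{-j/2}<\infty$. ∎

For the rest of this section, $T$ is the variable supplied by Lemma 2 for the parameters $(d,\kappa/2,B+1)$, and $\tau=\mathbb ET\ge1$. We apply the factory through the following splitting. If $0<\eta\le1$ and $\|P_a-\bar P\|_3\le\eta\kappa/2$, then
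$$
P_a=(1-\eta)\bar P+\eta Q,\qquad Q=P_a+\frac{1-\eta}{\eta}(P_a-\bar P). \tag{5}
$$
Since $\|Q-P_a\|_3\le\kappa/2$, the factory can simulate $Q$ with $T$ readings.

### 3.2. Removal of One Observation

*Proof of Theorem 1(a).* Write $V_n=V_n(\mathcal A_0)$ and set $\eta=1/(2\tau)$. By the Arzelà–Ascoli theorem, a ball in $C^4$ is totally bounded in $C^3$. We may therefore partition $\mathcal A_0$ into $J=J(d,\kappa,B)$ cells, some possibly empty, with $\|P_a-P_{a'}\|_3\le\eta\kappa/2$ inside each cell.

Fix a deterministic policy with $k=n+1\ge2J$ readings and actions $a_1,\dots,a_k$. Put
$$
m=\lfloor k/(2J)\rfloor\ge k/(4J),\qquad \ell=\lceil k/2\rceil .
$$
The first $m$ visits to each cell are its *training* steps, and all other steps are *eligible*. The type of a step is determined by the preceding record. Every path has at least $k-Jm\ge k/2$ eligible steps, and hence at least $\ell$.

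The simulator draws $U$ uniformly from $\{1,\dots,\ell\}$ and takes a real reading at every step except the $U$th eligible one. At that step $t$, let $\bar P$ be the average of $P_{a_s}$ over the $m$ training steps of the current cell, and define $Q$ by (5) with $a=a_t$.

- With probability $1-\eta$, it copies the output of a uniformly chosen training step of that cell.
- With probability $\eta$, it runs the factory for $Q$.

The choice between these branches and the factory cost are drawn in advance. The simulator thus uses $n+S$ readings, where $S$ is predetermined and $\mathbb ES=\eta\tau=1/2$.

Fix $Z=z$. For each cell $\mathcal C$, define
$$
E_{\mathcal C}=\sum_{s\text{ training in }\mathcal C}\bigl(\mathbf 1\{Y_s=1\}-p_{a_s}(z)\bigr).
$$
Under the original policy this is a sum of martingale differences with at most $m$ nonzero terms, so $\mathbb EE_{\mathcal C}^2\le m/4$. By (5), a synthetic output at an eligible step $t$ in cell $\mathcal C$ equals $+1$ with probability
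$$
p_{a_t}(z)+\epsilon_t,\qquad \epsilon_t=(1-\eta)E_{\mathcal C}/m .
$$

Let $I_t$ indicate that $t$ is among the first $\ell$ eligible steps, and let $p_t(y)$ be the true conditional probability of output $y\in\{\pm1\}$. Both $I_t$ and $I_t\epsilon_t$ are functions of $z$ and the record before time $t$. Averaging over $U$, the likelihood ratio of the virtual record to the true record is
$$
\Lambda=1+\frac1\ell\sum_t I_t\,\frac{Y_t\epsilon_t}{p_t(Y_t)} .
$$
Under the true law, the summands are martingale differences with conditional variances at most $2I_t\epsilon_t^2/\kappa$. Moreover, $\sum_tI_t\epsilon_t^2\le \ell\sum_{\mathcal C}E_{\mathcal C}^2/m^2$. Hence
$$
\mathbb E(\Lambda-1)^2\le\frac{2}{\kappa\ell^2}\cdot\frac{\ell J}{4m}\le\frac{4J^2}{\kappa k^2}.
$$
The total variation distance is at most $J/(k\sqrt\kappa)$ for every $z$. With $C_2=2J/\sqrt\kappa$, inequality (3) gives
$$
V_{n+1}\le \mathbb EV_{n+S}+\frac{C_2}{n+1}. \tag{6}
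$$
If $n+1<2J$, then (6) holds trivially. The law of $S$ does not depend on $n$.

Now put $D_n=\sup_{i\ge n}(V_{i+1}-V_i)\le1$. For $i\ge n$, inequality (6) implies
$$
V_{i+1}-V_i\le\mathbb E[V_{i+S}-V_i]+\frac{C_2}{i+1}\le\frac{D_n}2+\frac{C_2}{n+1}.
$$
Taking the supremum over $i$ gives $D_n\le2C_2/(n+1)$. ∎

### 3.3. Restriction of the Action Set

*Proof of Theorem 1(b).* We may assume that $\eta=2\varepsilon/\kappa\le1$, since otherwise the bound is trivial. Fix an $n$-step policy on $\mathcal A$. When it requests $a$, apply (5) with $\bar P$ equal to the approximating convex combination. With probability $1-\eta$, take one reading of an action drawn from that combination. With probability $\eta$, run the factory for $Q$. Draw the branch choices and factory costs for all $n$ steps independently in advance.

The virtual record has exactly the required law. It uses at most $n+S$ readings from $\mathcal A_0$, with $\mathbb ES=n\eta\tau$. By (3) and part (a),
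$$
V_n(\mathcal A)\le\mathbb EV_{n+S}(\mathcal A_0)\le V_n(\mathcal A_0)+n\eta\tau\,\frac{2C_2}{n+1}
\le V_n(\mathcal A_0)+\frac{4C_2\tau}{\kappa}\,\varepsilon. \qquad ∎
$$

## 4. Discretization Loss for Static Responses

We return to the receiver (2).

**Theorem 2 (Horizon-free loss).** There are $c,C>0$, depending only on $d$ and $R$, such that for every $n\ge1$ and every grid of covering angle $\delta$,
$$
c\,\delta^2\le\sup_{\text{static models}}\Gamma\le C\,\delta^2 .
$$
The supremum allows any finite number of hidden states. Two states suffice for the lower bound.

### 4.1. Regularity of the Gaussian Kernel

If $\delta>1/(2\sqrt d)$, then $\Gamma\le1\le4d\delta^2$. Otherwise use the reference directions in (4), for which $\xi_i(z)=g(b_i^{\mathsf T}r(z))$.

The inverse of $g$ is smooth on $(-1,1)$. Multiplying it by a cutoff gives $\psi\in C^\infty([-1,1])$ with $\psi(g(u))=u$ for $|u|\le R$. Define
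$$
P_w(x)=\Phi\Bigl(w^{\mathsf T}A^{-1}\bigl(\psi(x_1),\dots,\psi(x_d)\bigr)^{\mathsf T}\Bigr),\qquad \|w\|\le1,\quad x\in[-1,1]^d .
$$
Then $P_w(\xi(z))=\Phi(w^{\mathsf T}r(z))$. By (4), the argument of $\Phi$ and all derivatives of $P_w(x)$ in $(w,x)$ up to order five are bounded in terms of $d$ and $R$. The family is therefore regular, with $\kappa$ and $B$ depending only on $d$ and $R$.

Apply Lemma 1 to the functions $w\mapsto\partial_x^\alpha P_w(x)$ with $|\alpha|\le3$. The same vector $\lambda$ serves for all of them, so $\|P_w-\sum_v\lambda_vP_v\|_3\le C\delta^2$. Theorem 1(b) with $\mathcal A_0=\mathcal W$ proves the upper bound.

### 4.2. Collinear Responses and the Lower Bound

Choose $w_*\in\mathbb S$ with $\max_{v\in\mathcal W}|v^{\mathsf T}w_*|=\cos\delta$. Let $Z=M$ be uniform, let $x(M)\in\{\pm1\}^k$ be a code of length $k\le n$, and let $0\le a\le R$. Set $r_t(M)=a\,x_t(M)w_*$ for $t\le k$ and $r_t=0$ afterwards.

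A reading in direction $w$ passes $x_t$ through a binary symmetric channel with crossover probability $\Phi(-a\,w^{\mathsf T}w_*)$. The available direction best aligned with $w_*$, followed by an independent random flip, reproduces any other available reading. Let $s(a)$ be the optimal success probability of the code at crossover probability $\Phi(-a)$. Then $s$ is nondecreasing and
$$
\Gamma=s(a)-s(a\cos\delta). \tag{7}
$$

For Theorem 2, take the repetition code with two messages and $k=n$. Let $2j+1$ be the largest odd integer not exceeding $n$, and write $p=\Phi(a)$. Majority decoding gives $s(a)=\Pr\{\operatorname{Bin}(2j+1,p)>j\}$, so
$$
s'(a)=(2j+1)\binom{2j}{j}[p(1-p)]^j\phi(a).
$$
Put $a_n=\min\{R,1\}/\sqrt n$. For $a\le a_n$ we have $4p(1-p)\ge1-2/(\pi n)$, and hence $[4p(1-p)]^i\ge1-2/\pi$ for $0\le i\le n$. Since $\binom{2j}j4^{-j}\ge1/(2\sqrt{2j+1})$, it follows that $s'(a)\ge c\sqrt n$ on $[0,a_n]$. At $a=a_n$, equation (7) gives
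$$
\Gamma\ge c\sqrt n\,a_n(1-\cos\delta)\ge c\,\delta^2 .
$$
This completes the proof of Theorem 2. ∎

The same example shows that the rate in Theorem 1(a) is optimal. For $n=2j+1$ and $a=a_n$,
$$
V_{n+2}(\mathbb S)-V_n(\mathbb S)=\binom nj[p(1-p)]^{j+1}(2p-1)\ge c/n .
$$

## 5. Discretization Loss for Coded Responses

The responses may now vary arbitrarily with $t$. Let $G(n,N,q)$ be the supremum of $\Gamma$ over models with at most $N$ hidden states in which each map $r_t$ takes at most $q$ values. The values may differ between slots. Two binary transmitters and a two-state environment, for example, give $q\le8$ for all codes.

**Theorem 3 (Loss under arbitrary codes).** For every $n\ge1$, $N\ge2$, $q\ge2$, and every grid of covering angle $\delta$,
$$
c\min\Bigl\{1,\delta^2\sqrt{\min(n,\ln N)}\Bigr\}\le G(n,N,q)\le C_q\min\Bigl\{1,\delta^2\sqrt{\min(n,\ln N)}\Bigr\}. \tag{8}
$$
With no restriction on the response alphabets, every model satisfies
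$$
\Gamma\le C\,\delta^2\min\Bigl\{\sqrt n,\ \ln^2(4/\delta)\sqrt{H(Z)}\Bigr\}. \tag{9}
$$
The constants $c,C$ depend only on $d,R$, and $C_q$ depends only on $d,R,q$.

### 5.1. Accumulation of Squared Errors

In this section $\kappa=\Phi(-R)$, so that $|\mu_w(r)|\le1-2\kappa$. Consider a simulator that takes one grid reading per slot, and let $\mathcal F_{t-1}$ be its complete history. Suppose that, given $Z$ and $\mathcal F_{t-1}$, its virtual output has mean $\mu_{w_t}(r_t(Z))+\epsilon_t$, where $w_t$ is the direction requested by the simulated policy.

The divergence of a sign with mean $\mu+\epsilon$ from a sign with mean $\mu$ is at most $\epsilon^2/(1-\mu^2)$. By the chain rule and convexity, the divergence of the virtual joint law from the true one is at most $\sum_t\mathbb E\epsilon_t^2/(2\kappa)$. Pinsker's inequality therefore bounds the total variation distance in (3) by
$$
\Bigl(\frac1{4\kappa}\sum_{t=1}^n\mathbb E\epsilon_t^2\Bigr)^{1/2}. \tag{10}
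$$
Drawing the direction from the vector $\lambda$ of Lemma 1 gives $|\epsilon_t|\le C\delta^2$. Hence $\Gamma\le C\delta^2\sqrt n$ for every model.

### 5.2. Interpolation with Uniform Attenuation

To replace $n$ by $H(Z)$, we need an interpolation error that the receiver can learn from its own readings. The next lemma makes that error essentially a multiple of the desired mean. Its first step is the norming-set argument for spherical polynomials [15]. Its second is the Noetherian argument behind uniform Bernstein inequalities for analytic families [16].

**Lemma 3 (Attenuated interpolation).** Put $\gamma=m^2\delta^2/2$, where $m$ is chosen in either of two ways:

1. for arbitrary responses, $m=\lceil4\log_2(4/\delta)\rceil$;
2. for at most $q$ responses per slot, $m$ is a suitable constant $m(q,R)\ge1$.

Let $\delta$ be sufficiently small in terms of $R$ and, in the second case, $q$. For each slot $t$ and each $w\in\mathbb S$, there are a probability vector $\lambda$ on $\mathcal W$ and a $\delta^3$-Lipschitz function $\rho$ on $\{\|r\|\le R\}$ with $\rho(0)=0$ such that
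$$
\sum_v\lambda_v\mu_v(r)=(1-\gamma)\mu_w(r)+\rho(r) \tag{11}
$$
at every value $r$ of $r_t$.

*Proof.* Take $\delta$ small enough that $\gamma\le1$. Let $\mathcal P$ be a finite-dimensional space of smooth odd functions on $\mathbb S$. Suppose that along every unit-speed great circle,
$$
|f''|\le m^2\max_{\mathbb S}|f|\qquad\text{for all }f\in\mathcal P. \tag{12}
$$
By oddness, $f$ attains the value $\max|f|$ at some point. Its derivative vanishes there, and a grid point lies within angle $\delta$. Taylor's formula gives
$$
\max_{v\in\mathcal W}f(v)\ge(1-\gamma)\max_{\mathbb S}|f|\ge(1-\gamma)f(w).
$$
By the separation theorem in the dual of $\mathcal P$, there is a probability vector $\lambda$ with
$$
\sum_v\lambda_vf(v)=(1-\gamma)f(w)\qquad\text{for all }f\in\mathcal P. \tag{13}
$$

*Arbitrary responses.* Let $\mathcal P$ consist of the odd polynomials of degree at most $m$. Their restrictions to great circles are trigonometric polynomials of degree at most $m$, so (12) is Bernstein's inequality. Let $g_m$ be the Taylor polynomial of degree $m$ of the odd entire function $g$. Cauchy's estimates give $|g'-g_m'|\le C2^{-m}$ on $[-R,R]$. By (13), identity (11) holds with
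$$
\rho(r)=\sum_v\lambda_v(g-g_m)(v^{\mathsf T}r)-(1-\gamma)(g-g_m)(w^{\mathsf T}r).
$$
This function vanishes at 0. Its Lipschitz constant is at most $2C2^{-m}\le2C(\delta/4)^4$, which is at most $\delta^3$ for small $\delta$.

*At most $q$ responses.* Let $\mathcal P$ be the span of the functions $v\mapsto\mu_v(r_t(z))$. Then (13) gives (11) with $\rho=0$, provided that (12) holds with $m$ depending only on $q$ and $R$. On a great circle, an element of $\mathcal P$ has the form
$$
F(\alpha,\theta)=\sum_{j=1}^qc_j\,g(x_j\cos\theta+y_j\sin\theta),\qquad \alpha=(c_j,x_j,y_j)_{j\le q},
$$
with $x_j^2+y_j^2\le R^2$. By scaling we may assume $|c_j|\le1$, so $\alpha$ ranges over a compact set. By rotation it suffices to bound the second derivative at $\theta=0$.

Fix $\alpha_0$. Let $\mathcal O$ be the Noetherian local ring of real-analytic germs at $\alpha_0$, with maximal ideal $\mathfrak m$. The ideal $\mathcal I$ generated by all the germs $F(\cdot,\theta)$ is generated by finitely many of them, say those at $\theta_1,\dots,\theta_s$.

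For each $k$, the image of $\mathcal I$ in the finite-dimensional space $\mathcal O/\mathfrak m^k$ is a linear subspace. It contains the smooth curve $\theta\mapsto F(\cdot,\theta)\bmod\mathfrak m^k$, and therefore its second derivative at 0. Krull's intersection theorem now gives
$$
\partial_\theta^2F(\cdot,0)\in\bigcap_k(\mathcal I+\mathfrak m^k)=\mathcal I .
$$
Thus $|\partial_\theta^2F(\alpha,0)|\le C_{\alpha_0}\max_i|F(\alpha,\theta_i)|$ in a neighborhood of $\alpha_0$. A finite subcover of the parameter set proves (12). ∎

### 5.3. Posterior Correction and the Entropy Bound

We prove that, for either choice of $m$ in Lemma 3,
$$
\Gamma\le C\,m^2\delta^2\sqrt{H(Z)}, \tag{14}
$$
where $C$ may also depend on $q$ in the second case. Together with Section 5.1 and $H(Z)\le\ln N$, this proves (9) and the upper bound in (8). The proof charges posterior variance to information gain, as in Russo and Van Roy [17].

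Guessing the most likely state shows that $\Gamma\le1-e^{-H(Z)}\le\sqrt{H(Z)}$. It therefore suffices to consider small $\delta$. Put $\eta=\gamma/\kappa$. We may assume that Lemma 3 and (4) apply, that $\eta\le1/2$, and that $R\delta^3\le\gamma$. Note that $\eta\ge2\gamma\ge\delta^2$.

Suppose the simulated policy requests $w$ in slot $t$. Take $\lambda$ and $\rho$ from Lemma 3, and write $\tilde\mu=\sum_v\lambda_v\mu_v$. All functions below are evaluated at $r_t(Z)$. By (11), the quantity $\zeta=\mu_w-(1-\eta)\tilde\mu$ has the two forms
$$
\zeta=\bigl[1-(1-\eta)(1-\gamma)\bigr]\mu_w-(1-\eta)\rho
=\Bigl(\eta+\frac\gamma{1-\gamma}\Bigr)\tilde\mu-\frac{\rho}{1-\gamma}. \tag{15}
$$
The first form gives $|\zeta|\le(\eta+\gamma)(1-2\kappa)+\gamma\le\eta$.

Let $\mathbb E_t$ and $\operatorname{Var}_t$ denote posterior mean and variance given $\mathcal F_{t-1}$, under the simulator's own law. The simulator proceeds as follows.

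- With probability $1-\eta$, it draws a direction from $\lambda$, reads it, and passes the result to the policy.
- With probability $\eta$, it reads a uniformly chosen reference direction and stores the result. It passes to the policy an artificial sign with mean $\mathbb E_t\zeta/\eta\in[-1,1]$.

Given $Z$ and the history, the virtual output has mean $\mu_w-(\zeta-\mathbb E_t\zeta)$. In (10) we therefore have $\mathbb E\epsilon_t^2=\mathbb E\operatorname{Var}_t\zeta$.

Since $g'\ge2\phi(R)$ on $[-R,R]$, inequality (4) gives
$$
\|r-r'\|^2\le C\sum_i|\mu_{b_i}(r)-\mu_{b_i}(r')|^2
$$
for all $r,r'$ in the ball of radius $R$. Apply this to two independent posterior samples, and use the Lipschitz bound on $\rho$ and the second form in (15). The result is
$$
\operatorname{Var}_t\zeta\le8\eta^2\operatorname{Var}_t\tilde\mu+C\delta^6\sum_i\operatorname{Var}_t\mu_{b_i}. \tag{16}
$$

By Pinsker's inequality, a sign with conditional mean $\mu(Z)$ carries at least $\frac12\operatorname{Var}\mu(Z)$ nats about $Z$. The choices of branch and direction are independent of $Z$ given the history. Hence $\iota_t=I(Z;\mathcal F_t\mid\mathcal F_{t-1})$ satisfies
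$$
\iota_t\ge\frac{1-\eta}2\,\mathbb E\operatorname{Var}_t\tilde\mu+\frac{\eta}{2d}\sum_i\mathbb E\operatorname{Var}_t\mu_{b_i}.
$$
Comparison with (16) yields
$$
\mathbb E\epsilon_t^2\le C(\eta^2+\delta^6/\eta)\,\iota_t\le C\eta^2\iota_t .
$$
Since $\sum_t\iota_t\le H(Z)$, the distance (10) is at most $C\eta\sqrt{H(Z)}$. This proves (14).

### 5.4. Threshold Codes and the Lower Bound

Put $k=\min\{n,\lfloor\log_2N\rfloor\}\ge\frac12\min\{n,\ln N\}$. If $k$ is below a constant $k_0(R)$, the two-state example of Section 4.2 already proves the lower bound in (8). For larger $k$, we apply (7) to a code whose success probability changes by a constant over an amplitude interval of length $O(k^{-1/2})$. Such a model has at most two responses per slot.

Set
$$
a_0=\tfrac12\min\{R,1\},\qquad \beta_0=\Phi(-a_0),\qquad a_\pm=a_0\pm\frac{3}{\phi(1)\sqrt k}.
$$
For $k\ge k_0$, both $a_\pm$ lie in $[a_0/2,3a_0/2]$. Their crossover probabilities satisfy
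$$
\Phi(-a_+)\le\beta_0-3/\sqrt k,\qquad \beta:=\Phi(-a_-)\ge\beta_0+3/\sqrt k .
$$
Let $b$ be the number of words in a Hamming ball of radius $\lfloor\beta_0k\rfloor$, and use $N'=\lceil2^k/(8b)\rceil\le N$ messages.

Draw the codewords independently and uniformly, and decode to the unique codeword within that radius of the output. At amplitude $a_+$, Chebyshev's inequality and a union bound give average error at most $1/36+(N'-1)b2^{-k}\le1/4$. Fix a code with $s(a_+)\ge3/4$.

At amplitude $a_-$, the number of flips is at most $u=\beta_0k+\sqrt k$ with probability at most $1/16$. Every heavier noise pattern has probability at most $\beta^u(1-\beta)^{k-u}$, and the decoding regions partition the $2^k$ outputs. The Hamming ball has total probability at most one, so $b\,\beta^{\beta_0k}(1-\beta)^{k-\beta_0k}\le1$. Consequently,
$$
s(a_-)\le\frac1{16}+\frac{2^k}{N'}\beta^u(1-\beta)^{k-u}
\le\frac1{16}+8\Bigl(\frac\beta{1-\beta}\Bigr)^{\sqrt k}\le\frac14 .
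$$
The last step holds for large $k_0$ because $\beta\le\Phi(-a_0/2)<1/2$.

Let $j=\lceil2\delta^{-2}\ln(a_+/a_-)\rceil\le1+C/(\delta^2\sqrt k)$. Since $\cos\delta\le e^{-\delta^2/2}$, we have $a_+\cos^j\delta\le a_-$. The $j$ differences
$$
s(a_+\cos^i\delta)-s(a_+\cos^{i+1}\delta),\qquad 0\le i<j,
$$
therefore sum to at least $1/2$. By (7), one of these amplitudes gives
$$
\Gamma\ge\frac1{2j}\ge c\min\{1,\delta^2\sqrt k\}.
$$
This completes the proof of Theorem 3. ∎

## 6. Curvature Bounds and Grid Size

The improvements above use more than the hypothesis of (1), which allows any binary kernel on $[0,\pi]$ with bounded second derivative. Under that hypothesis alone, the linear factor cannot be removed.

**Proposition (Sharpness under curvature alone).** For the grid $\{i\pi/K:0\le i\le K\}$, there is a static two-state binary kernel whose loss is asymptotic to $4/\pi^2$ times the right-hand side of (1) as $n/K^2\to0$.

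*Proof.* Let $Z=M$ be uniform on $\{0,1\}$, and set $p_\theta(0)=0$ and $p_\theta(1)=\sin^2(K\theta)/(2K^2)$. Then $L_0=0$ and $L_1=1$, so the right-hand side of (1) is $n\pi^2/(16K^2)$. Every grid reading is uninformative. The best continuous policy always reads at $\theta=\pi/(2K)$, and the loss is
$$
\frac12\Bigl[1-\Bigl(1-\frac1{2K^2}\Bigr)^n\Bigr]\sim\frac{n}{4K^2}. \qquad ∎
$$

For the Gaussian receiver, the theorems also determine the required grid size. A volume comparison shows that the smallest covering angle of $K$ direction pairs has order $K^{-1/(d-1)}$. For small $\epsilon$, the least $K$ that guarantees $\Gamma\le\epsilon$ throughout a model class is therefore as follows.

| Model class | Worst-case loss | Direction pairs required |
|---|---|---|
| Static responses | $\Theta(\delta^2)$ | $\Theta(\epsilon^{-(d-1)/2})$ |
| $N$ states, fixed $q$ | $\Theta(\min\{1,\delta^2\sqrt{\min(n,\ln N)}\})$ | $\Theta\bigl((\sqrt{\min(n,\ln N)}/\epsilon)^{(d-1)/2}\bigr)$ |
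| Arbitrary responses and $N$ | $\Theta(\min\{1,\delta^2\sqrt n\})$ | $\Theta\bigl((\sqrt n/\epsilon)^{(d-1)/2}\bigr)$ |

The last row follows from (9) and the lower bound in (8) with $N=2^n$. In each row, the extremal model may depend on the horizon and the grid.

## 7. Conclusion

For a one-bit Gaussian receiver with bounded responses and free switching, the horizon by itself does not increase the worst-case order of the discretization loss. That order is $\delta^2$ for static responses. With coded responses from bounded alphabets, it grows as the square root of $\min(n,\ln N)$ until it saturates. The linear growth in (1) is attained by general kernels with bounded curvature, but not by the Gaussian receiver.

The constants are not optimized, and the proof gives no explicit value for $C_q$. The explicit bound (1) therefore remains the useful certificate at short horizons, such as the three readings computed in [1]. We have not determined whether the logarithmic factor in (9) is necessary. Analog readouts and hard switching budgets also lie outside the theorems, since the simulations use binary outputs and may add switches.
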